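\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[total={6.4in,8.6in]}{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\QN}{\mathbb{Q}_{N_U}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Vh}{\widehat{V}_{AIP}}
\newcommand{\bh}{\widehat{\beta}^{G}}
\newcommand{\eh}{\widehat{\eta}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{\bf On the Asymptotic Normality of the GEAR Value Estimator: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment rule learned from data is usually reported together with an estimate of its value. For experiments in which the long-term outcome is missing, Cai, Song and Lu (2021) impute it from an auxiliary sample, maximize a doubly robust value estimator over linear rules, and show that the maximum is asymptotically normal. However, their proof passes through a cube-root rate for the maximizer, and the shorter general arguments now available rest on a functional central limit theorem. We give a self-contained proof that needs only the law of large numbers, the classical central limit theorem and elementary estimates. Its main step bounds an expected maximum by deleting, one at a time, a rule that seldom wins and has a close neighbor. No smoothness of the value function or of the covariate density is used. We also make explicit the regularity conditions on which the original argument relies, and we correct its variance formula.
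\end{abstract}

\section{Introduction}

Choosing treatments according to individual characteristics is a common goal in medicine, education and marketing. One way to learn such a choice is value search: estimate the mean outcome, or value, of every rule in a class, and keep the rule that looks best \citep{zhang2012}. The outcome that matters, such as survival or adult income, often arrives after the experiment has ended. Building on the surrogate index of \citet{athey2019}, \citet{cai2021} impute it from an auxiliary sample and maximize an augmented inverse propensity weighted (AIPW) value estimator. They call the resulting rule GEAR. Their main result, Theorem 3.2, says that the maximized estimator is asymptotically normal around the optimal value.

For one fixed rule, normality follows from a Taylor expansion. The difficulty is that the same data select the rule and evaluate it, so one must show that the search gains only $o_p(n^{-1/2})$ in a sample of size $n$. The criterion is a step function of the rule's coefficients, and a union bound over all rules gives only the order $(\log n/n)^{1/2}$. \citet{cai2021} overcome this by combining an argmax theorem, entropy bounds for three function classes, a rate theorem for M-estimators and a quadratic expansion of the value.

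In this work we replace all of these by two short arguments. First, we remove the logarithm by induction on the number of rules. Among $K$ linear rules, one can always find a rule that wins with probability at most $2/K$ and nearly coincides with another. Deleting it changes the expected maximum so little that the changes are summable in $K$. Second, we apply the resulting bound twice, once to all subjects and once to those near the optimal decision boundary. This shows that the search is negligible. Two of the eleven assumptions of \citet{cai2021} are never used. Their statement does need repair: it leaves some necessary conditions tacit, and its variance formula contains slips (Remarks \ref{rem:cond} and \ref{rem:var}).

It is already known that no rate for the maximizer is needed in problems of this kind. \citet{shapiro1991} obtained the limit of an optimal value from a functional delta method, and \citet[Theorems 2.6 and 4.4]{nguyen2026} give a version for discontinuous criteria. \citet[Theorem 1]{luedtke2017} proved $o_p(n^{-1/2})$ regret over Donsker classes of rules without a margin condition. See also \citet{park2026} for optimal values under a separation condition. Combined with a uniform expansion in the nuisance parameters, this line of work gives the shortest route to the GEAR theorem that we know of. Its difficulty sits in the Donsker theorem for Vapnik--Chervonenkis classes, which is built from covering number bounds, chaining and weak convergence in a space of bounded functions. Our proof invokes neither that theorem nor a functional delta method.

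Several of our ingredients are classical. The inequality in Lemma \ref{lem:max} is a special case of the maximal inequalities in \citet{kim1990} and \citet[Theorem 2.14.1]{vdvw1996}, which are proved by chaining. Its proof here borrows Schl\"afli's counting recursion \citep[see][]{cover1965}, the random sampling argument of \citet{dudley1978} for finding two close sets, and symmetrization \citep[Section 2.3]{vdvw1996}. Working with the law of the maximizing index goes back to \citet{fernique1976}. Localizing to a slab around the boundary is done by \citet{kim1990} and \citet{cai2021}, and bounding regret by an empirical process increment is standard, as in \citet{luedtke2017}. Our contribution is the deletion induction, which we have not seen elsewhere, and the elementary proof of the whole theorem that it allows.

Section \ref{sec:frame} fixes the setting, Section \ref{sec:method} states the results, and Section \ref{sec:disc} comments on their scope. The appendix contains all proofs and two counterexamples.

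\section{Statistical Framework}\label{sec:frame}

\subsection{Experimental Sample and Auxiliary Sample}

We use the setting of \citet{cai2021} and keep their numbering of assumptions. A subject has covariates $X$, a treatment $A\in\{0,1\}$, intermediate outcomes $M$ and an integrable long-term outcome $Y$. Two independent I.I.D. samples are available, labeled $R=E$ and $R=U$. The experimental sample records $O=(X,A,M)$ on $n=N_E$ subjects. The auxiliary sample records $(X,M,Y)$ on $N_U$ subjects.

We write $\Pn f$ for the experimental sample average of $f$, and $Pf$ for its mean over a fresh experimental observation. Let $\Gn=\sqrt n(\Pn-P)$. The auxiliary counterparts of $\Pn$ and $P$ are $\QN$ and $Q$. The norm $\|\cdot\|$ is Euclidean.

\subsection{Assumptions}

In the experimental population, let $Y^*(0)$ and $Y^*(1)$ be the integrable potential outcomes, and let $\pi(x)=\Pr(A=1\mid X=x)$. All of the following assumptions except (A4) refer to that population.

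\medskip
\noindent (A1). Consistency of potential outcomes: $Y=Y^*(A)$.

\noindent (A2). Unconfoundedness: $\{Y^*(0),Y^*(1)\}\indep A\mid X$.

\noindent (A3). Positivity: $0<\pi(X)<1$.

\noindent (A4). Comparability: $Y\indep R\mid X,M$.

\noindent (A5). Surrogacy: $Y\indep A\mid X,M$.

\subsection{Value Function and Optimal Decision Rule}

A rule is a measurable function $d=d(X)\in\{0,1\}$. Its value is $V(d)=\E\{Y^*(d(X))\}$. Let $\phi=\phi_X(X)\in\mathbb{R}^p$ be a fixed vector of basis functions whose first entry is $1$, and put
\[
d_b=\I\{\phi^\top b>0\},\qquad b\in\mathbb{R}^p .
\]
The letter $\beta$ always denotes a unit vector. We abbreviate $V(d_\beta)$ to $V(\beta)$, and $\beta_0$ is a maximizer of $V(\beta)$.

\section{Proposed Method of Proof}\label{sec:method}

We first write the estimator as an affine function of the rule. We then describe the fitted models and state the results.

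\subsection{AIPW Estimator for Long-Term Outcome}

There are three working models: $\pi(X;\gamma)$ for the propensity score, $\mu=\mu_U(M,X;\lambda)$ for the regression of $Y$ on $(M,X)$, and $\phi^\top\theta_a$ for the augmented term $\E(\mu\mid X,A=a)$. Collect the parameters in $\eta=(\gamma,\lambda,\theta_0,\theta_1)$. With $s=A\pi(X;\gamma)+(1-A)\{1-\pi(X;\gamma)\}$, define
\[
\Gamma_a(\eta)=\phi^\top\theta_a+\frac{\I\{A=a\}}{s}\,(\mu-\phi^\top\theta_a),\qquad W(\eta)=\Gamma_1(\eta)-\Gamma_0(\eta).
\]
Given an estimate $\eh$, the estimator of \citet{cai2021} is
\begin{equation}\label{eq:aipw}
\Vh(d)=\Pn\{\Gamma_0(\eh)+W(\eh)\,d\}.
\end{equation}
The GEAR coefficient $\bh$ is any measurable maximizer of $\Vh(\beta)=\Vh(d_\beta)$. The maximum is attained because this function takes finitely many values.

\subsection{Estimation Details}

Let $\Phi$ stack $\phi_X(X)$ and a basis $\phi_M(M)$. The models are fitted through the estimating functions
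\begin{align*}
\psi_1&=\phi\{A-\pi(X;\gamma)\}, & \psi_3&=(1-A)\phi\,(\mu-\phi^\top\theta_0),\\
\psi_2&=\Phi\,(Y-\mu), & \psi_4&=A\phi\,(\mu-\phi^\top\theta_1).
\end{align*}
That is, $\eh$ sets $\Pn\psi_1$, $\QN\psi_2$, $\Pn\psi_3$ and $\Pn\psi_4$ to zero, up to errors $o_p(n^{-1/2})$. Thus $\widehat\theta_a$ regresses the \emph{imputed} outcome on $\phi$ in arm $a$, as prescribed in \citet[Section 3.2]{cai2021}.

From now on $\eta$ denotes the population parameter, at which every $\psi_j$ has mean zero. A function written without its parameter is evaluated there. With dots denoting gradients in $\gamma$ or $\lambda$, let
\begin{align*}
H_1&=P(\phi\dot\pi^\top), & H_3&=P\{(1-A)\phi\phi^\top\}, & J_3&=P\{(1-A)\phi\dot\mu^\top\},\\
H_2&=Q(\Phi\dot\mu^\top), & H_4&=P(A\phi\phi^\top), & J_4&=P(A\phi\dot\mu^\top).
\end{align*}

\subsection{Theoretical Properties}

We need four of the six remaining assumptions of \citet{cai2021}.

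\medskip
\noindent (A7). The functions $\pi(x;\cdot)$ and $\mu_U(m,x;\cdot)$ are continuously differentiable. They and their gradients are uniformly bounded near $\eta$.

\noindent (A8). The imputation model is correct: $\E(Y\mid M,X)=\mu$.

\noindent (A9). $\sqrt{N_E/N_U}\to t\in(0,\infty)$.

\noindent (A11). Either $\pi(X;\gamma)=\pi(X)$, or $\phi^\top\theta_a=\E(\mu\mid X,A=a)$ for $a=0,1$.

\medskip
\noindent We drop (A6), which asks for a smooth covariate density bounded above and below, and (A10), which asks that $V$ be twice continuously differentiable near $\beta_0$. The original proof also relies on the following conditions, without listing them.

\medskip
\noindent (B1). The maximizer is identified: $V(\beta_k)\to V(\beta_0)$ implies $\beta_k\to\beta_0$.

\noindent (B2). Its decision boundary is null: $P(\phi^\top\beta_0=0)=0$.

\noindent (B3). The fits are regular: $\eh\to\eta$ in probability, each $H_j$ is invertible, $\phi$, $\Phi$ and the $\psi_j$ are square integrable, and $\pi(X;\gamma)$ is bounded away from $0$ and $1$.

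\begin{remark}\label{rem:cond}
In Appendix B.4 of \citet{cai2021}, the appeal to the argmax theorem requires (B1). The envelope bound there takes a slab of width $\delta$ to have probability $O(\delta)$, which is stronger than (B2). Condition (B3) underlies their nuisance expansions and their bounded inverse weights. They also use a negative definite Hessian of $V$, which we do not.

If $X$ has a density and $\phi$ consists of linearly independent polynomials, then every boundary is null and $V$ is continuous on the sphere. In that case (B2) is automatic, and (B1) says only that $\beta_0$ is unique. In general neither condition can be omitted, even under all of (A1)--(A11); see Appendix \ref{app:ex}.
\end{remark}

The first two lemmas concern a fixed rule and are routine. The first is the usual double robustness identity.

\begin{lemma}\label{lem:id}
Under (A1)--(A5), (A7), (A8), (A11) and (B3), every rule $d$ satisfies $V(d)=P(\Gamma_0+Wd)$.
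\end{lemma}

\begin{lemma}\label{lem:fixed}
If also (A9) holds, then $\eh-\eta=O_p(n^{-1/2})$, and for every fixed rule $d$,
\[
\Vh(d)-V(d)=\Pn\xi^{(E)}_d+\QN\xi^{(U)}_d+o_p(n^{-1/2}).
\]
The centered, square integrable functions $\xi^{(E)}_d$ and $\xi^{(U)}_d$ are given in \eqref{eq:xiE} and \eqref{eq:xiU}.
\end{lemma}

The next two lemmas deal with the search over rules. The first is proved by deletion.

\begin{lemma}\label{lem:max}
There is a finite constant $C_p$, depending only on $p$, such that for every $n$ and every square integrable $f=f(O)$,
\[
\E\sup_{b\in\mathbb{R}^p}\Gn(fd_b)\le C_p\,(Pf^2)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:search}
Under the conditions of Lemma \ref{lem:fixed}, (B1) and (B2), both $\Vh(\bh)-\Vh(\beta_0)$ and $V(\beta_0)-V(\bh)$ are $o_p(n^{-1/2})$.
\end{lemma}

The theorem follows by adding Lemmas \ref{lem:fixed} and \ref{lem:search}.

\begin{thm}[Asymptotic Distribution]\label{thm:main}
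Under (A1)--(A5), (A7)--(A9), (A11) and (B1)--(B3),
\[
\sqrt{N_E}\,\{\Vh(\bh)-V(\beta_0)\}\overset{\mathcal D}{\longrightarrow}N(0,\;t^2\sigma_U^2+\sigma_E^2),
\]
where $\sigma_E^2$ and $\sigma_U^2$ are the second moments of $\xi^{(E)}_d$ and $\xi^{(U)}_d$ at $d=d_{\beta_0}$.
\end{thm}

To write out these two functions, put $r=\I\{A=d\}$ and $q=(1-d)\phi^\top\theta_0+d\,\phi^\top\theta_1$, so that $\Gamma_0+Wd=q+r(\mu-q)/s$. The mean gradients of this expression in $\gamma$, $\lambda$, $\theta_0$ and $\theta_1$ are, respectively,
\begin{align*}
G_{13}&=P\{r(1-2A)(\mu-q)\dot\pi/s^2\}, & G_2&=P(r\dot\mu/s),\\
G_4&=P\{(1-r/s)(1-d)\phi\}, & G_5&=P\{(1-r/s)\,d\,\phi\}.
\end{align*}
Here $G_{13}$ is the sum $G_1+G_3$ of \citet{cai2021}. Then
\begin{align}
\xi^{(E)}_d&=q+\frac{r(\mu-q)}{s}-V(d)+G_{13}^\top H_1^{-1}\psi_1+G_4^\top H_3^{-1}\psi_3+G_5^\top H_4^{-1}\psi_4,\label{eq:xiE}\\
\xi^{(U)}_d&=\big(G_2^\top+G_4^\top H_3^{-1}J_3+G_5^\top H_4^{-1}J_4\big)H_2^{-1}\psi_2.\label{eq:xiU}
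\end{align}

\begin{remark}\label{rem:var}
Theorem \ref{thm:main} is Theorem 3.2 in the arXiv version of \citet{cai2021}, with three corrections to the variance.

(i) They print $t\sigma_U^2$. Since $t$ is defined as $\sqrt{N_E/N_U}$ and multiplies the auxiliary sum, the factor must be $t^2$.

(ii) They write the true conditional mean of $\mu$ where \eqref{eq:xiE} has its working model $q$. The two agree when the augmented model is correct.

(iii) They omit the terms in $J_3$ and $J_4$, which record that $\widehat\theta_a$ depends on $\widehat\lambda$. These terms vanish when the propensity model is correct, because then $G_4=G_5=0$. To see that they matter otherwise, let $\mu$ have an additive intercept. Adding a constant to all imputed outcomes adds the same constant to $\Vh$, so the corresponding entry of the bracket in \eqref{eq:xiU} is $1$. The same entry of $G_2$ alone is $P(r/s)$, which need not be $1$.
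\end{remark}

\section{Discussion}\label{sec:disc}

We have derived the limit law of the GEAR value estimator under both branches of (A11), without a rate for $\bh$ and without a limit for the value process. Like chaining, the deletion argument adds up contributions from all scales, but it does so by one induction and builds no nets. The price is a crude constant $C_p$, which is harmless for a fixed basis.

Apart from measurability, the proof of Lemma \ref{lem:max} uses linearity only to count patterns. It therefore applies to other classes with polynomially many patterns, such as trees of fixed depth. Extending the theorem to them requires a replacement for the slab used in Lemma \ref{lem:search}. Growing bases and nonparametric nuisance fits are not treated here.

\appendix

\section{Technical Proofs}

By (A7) and (B3), $s$ stays bounded away from zero on some ball $\mathcal N$ centered at $\eta$. Since $\|\phi\|\ge1$, the functions $\Gamma_0$, $\Gamma_1$, $W$ and their gradients are bounded on $\mathcal N$ by $L=C\|\phi\|$ for some constant $C$, and $PL^2<\infty$. The gradients of the $\psi_j$ are bounded on $\mathcal N$ by multiples of $\|\phi\|^2$ or $\|\Phi\|$, which are integrable.

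All suprema over $b$ below are measurable, because they may be restricted to rational $b$. Indeed, if $b_k$ is rational and within $k^{-2}$ of $b-(1/k,0,\dots,0)^\top$, then $d_{b_k}\to d_b$ pointwise.

\subsection{Proof of Lemma \ref{lem:id}}

Let $\nu_a=\E\{Y^*(a)\mid X\}$. Using (A1)--(A3) and then (A5), (A4) and (A8),
\[
\nu_a=\E(Y\mid X,A=a)=\E(\mu\mid X,A=a).
\]
If $\pi_a$ and $\widetilde\pi_a$ are the true and the working probabilities of treatment $a$ given $X$, it follows that
\[
\E(\Gamma_a\mid X)-\nu_a=(\pi_a/\widetilde\pi_a-1)(\nu_a-\phi^\top\theta_a).
\]
This is zero by (A11). Hence $P(\Gamma_0+Wd)=P\{(1-d)\nu_0+d\nu_1\}=V(d)$. $\square$

\subsection{Proof of Lemma \ref{lem:fixed}}

(A.) Let $f$ be continuously differentiable in the parameter on $\mathcal N$, with an integrable bound on its gradient. The mean value theorem and the law of large numbers give
\begin{equation}\label{eq:taylor}
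\Pn f(\eh)=\Pn f+\{P\nabla f+o_p(1)\}^\top(\eh-\eta).
\end{equation}
Indeed, when $\|\eh-\eta\|\le\epsilon$, the average gradient at the intermediate point differs from $\Pn\nabla f$ by at most $\Pn\sup_{\|\eta'-\eta\|\le\epsilon}\|\nabla f(\eta')-\nabla f\|$. The mean of this bound tends to zero with $\epsilon$, by dominated convergence. The same holds for $\QN$.

\medskip
\noindent (B.) Apply \eqref{eq:taylor} to each coordinate of $\psi_1,\dots,\psi_4$. Their sample means at $\eta$ are $O_p(n^{-1/2})$ by (B3) and (A9). Solving the four equations in turn gives, up to errors $o_p(n^{-1/2})$,
\begin{align*}
\widehat\gamma-\gamma&=H_1^{-1}\Pn\psi_1, & \widehat\theta_0-\theta_0&=H_3^{-1}\{\Pn\psi_3+J_3(\widehat\lambda-\lambda)\},\\
\widehat\lambda-\lambda&=H_2^{-1}\QN\psi_2, & \widehat\theta_1-\theta_1&=H_4^{-1}\{\Pn\psi_4+J_4(\widehat\lambda-\lambda)\}.
\end{align*}
In particular $\eh-\eta=O_p(n^{-1/2})$. Now apply \eqref{eq:taylor} to $f=\Gamma_0+Wd$. Its mean is $V(d)$ by Lemma \ref{lem:id}, and its mean gradient is $(G_{13},G_2,G_4,G_5)$. Substituting the four expansions gives \eqref{eq:xiE} and \eqref{eq:xiU}. $\square$

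\subsection{Proof of Lemma \ref{lem:max}}

Fix $z_1,\dots,z_n\in\mathbb{R}^p$ and real weights with $\sum_iw_i^2=1$. A \emph{pattern} is a vector $h=(\I\{z_i^\top b>0\})_{i\le n}$ with $b\in\mathbb{R}^p$. For independent uniform signs $\varepsilon_i$, put
\[
S_h=\sum_i\varepsilon_iw_ih_i,\qquad \rho(h,h')=\sum_iw_i^2\,|h_i-h_i'|.
\]
Steps (A.)--(C.) bound $\E\max_hS_h$, and step (D.) transfers the bound to $\Gn$.

\medskip
\noindent (A.) \emph{Any $\ell$ vectors in a $p$-dimensional space have at most $(\ell+1)^p$ patterns.} This is clear if $\ell=0$ or $p=0$. Suppose a pattern of the first $\ell-1$ vectors extends in both ways to the last vector $z$. Then $z\ne0$, and the convex set of all $b$ producing that pattern meets $z^\perp$. So it is also a pattern of the projections of those $\ell-1$ vectors onto $z^\perp$, a space of dimension $p-1$. By induction, the total count is at most $\ell^p+\ell^{p-1}\le(\ell+1)^p$.

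\medskip
\noindent (B.) \emph{Some pattern seldom wins and has a close neighbor.} Take any set of $K\ge2^{p+1}$ patterns. Let $\widehat h$ maximize $S_h$ over this set, with ties broken in a fixed order. Call a member $h$ \emph{rare} if $\Pr(\widehat h=h)\le2/K$. These probabilities sum to one, so more than $K/2$ members are rare.

Draw $\ell=\lfloor(K/2)^{1/p}\rfloor-1\ge1$ indices independently, choosing $i$ with probability $w_i^2$. Since $(\ell+1)^p\le K/2$, step (A.) shows that some two rare patterns agree at all the drawn indices, whatever the draw. A given pair agrees there with probability $(1-\rho)^\ell\le e^{-\ell\rho}$. There are fewer than $K^2$ pairs, so some distinct rare $h,h'$ have $e^{-\ell\rho(h,h')}\ge K^{-2}$. That is,
\[
\rho(h,h')\le\tau_K^2,\qquad\text{where }\tau_K=(2\log K/\ell)^{1/2}.
\]
This pair is not random.

\medskip
\noindent (C.) \emph{Delete $h$.} The maximum is unchanged unless $\widehat h=h$. In that case it falls by at most $S_h-S_{h'}$, because $h'$ remains. Put $D=(S_h-S_{h'})/\tau_K$. From $\cosh x\le e^{x^2/2}$ we get $\E e^D\le e^{1/2}<2$. From $x\le e^x$ we get $D\le\log K+e^D/K$. Hence the expected maximum falls by at most
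\[
\tau_K\,\E\big[D\,\I\{\widehat h=h\}\big]\le\frac{2\tau_K(\log K+1)}{K}=:c_K .
\]
The numbers $c_K=O\{K^{-1-1/(2p)}(\log K)^{3/2}\}$ depend only on $K$ and $p$, and they are summable. Start from all patterns, and repeat (B.) and (C.) until fewer than $2^{p+1}$ remain. Each remaining pattern has $\E|S_h|\le1$. Therefore
\begin{equation}\label{eq:rad}
\E\max_hS_h\le2^{p+1}+\sum_{K\ge2^{p+1}}c_K=:C_p/2 .
\end{equation}

\noindent (D.) \emph{Symmetrize.} Let $O_1',\dots,O_n'$ be an independent copy of the experimental sample, and write $f_b=fd_b$. Swapping any $O_i$ with $O_i'$ preserves the joint law. By this symmetry and Jensen's inequality,
\[
\E\sup_b\Gn f_b\le\E\sup_b\frac1{\sqrt n}\sum_i\varepsilon_i\{f_b(O_i)-f_b(O_i')\}\le2\,\E\sup_b\frac1{\sqrt n}\sum_i\varepsilon_if_b(O_i).
\]
Given the sample, apply \eqref{eq:rad} with $z_i=\phi_X(X_i)$ and $w_i=f(O_i)/(n\Pn f^2)^{1/2}$; if $\Pn f^2=0$, the sum is zero. The right side is then at most $C_p\E\{(\Pn f^2)^{1/2}\}\le C_p(Pf^2)^{1/2}$. $\square$

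\subsection{Proof of Lemma \ref{lem:search}}

(A.) Both differences in the lemma are nonnegative, so it suffices to show that
\[
T_n=\sqrt n\{\Vh(\bh)-\Vh(\beta_0)\}+\sqrt n\{V(\beta_0)-V(\bh)\}
\]
is $o_p(1)$. With $\Delta=d_{\bh}-d_{\beta_0}$, Equation \eqref{eq:aipw} and Lemma \ref{lem:id} give
\[
T_n=\Gn(W\Delta)+\sqrt n\,\Pn[\{W(\eh)-W\}\Delta].
\]
Let $I_\delta=\I\{|\phi^\top\beta_0|\le\delta\|\phi\|\}$. Let $\kappa_n=1+\sqrt n\|\eh-\eta\|$, which is $O_p(1)$ by Lemma \ref{lem:fixed}. If $\|\bh-\beta_0\|\le\delta$, then $\phi^\top\bh$ and $\phi^\top\beta_0$ have the same sign wherever $I_\delta=0$, so $\Delta=I_\delta\Delta$. If also $\eh\in\mathcal N$, then $|W(\eh)-W|\le L\|\eh-\eta\|$. Under these two conditions $T_n\le\kappa_nZ_n(\delta)$, where
\[
Z_n(\delta)=\sup_b\Gn\{WI_\delta(d_b-d_{\beta_0})\}+\Pn(LI_\delta)
\]
is a sum of two nonnegative terms. Since $\Gn(WI_\delta d_{\beta_0})$ has mean zero and $|W|\le L$, Lemma \ref{lem:max} gives
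\[
\E Z_n(\delta)\le\omega(\delta):=(C_p+1)\{P(L^2I_\delta)\}^{1/2}.
\]
By Markov's inequality, for all $u,\delta>0$,
\begin{equation}\label{eq:key}
\Pr(T_n>u\kappa_n)\le\Pr(\|\bh-\beta_0\|>\delta)+\omega(\delta)/u+\Pr(\eh\notin\mathcal N).
\end{equation}
The last term tends to zero by (B3).

\medskip
\noindent (B.) First take $\delta=2$. The first term on the right of \eqref{eq:key} is then zero, so $T_n=O_p(1)$. Hence $V(\bh)\to V(\beta_0)$ in probability, and (B1) gives $\bh\to\beta_0$ in probability.

Now take any $\delta>0$. Equation \eqref{eq:key} gives $\limsup_n\Pr(T_n>u\kappa_n)\le\omega(\delta)/u$. By (B2) and dominated convergence, $\omega(\delta)\to0$ as $\delta\downarrow0$. So $T_n/\kappa_n=o_p(1)$, and therefore $T_n=o_p(1)$. $\square$

\subsection{Proof of Theorem \ref{thm:main}}

Lemma \ref{lem:search}, and Lemma \ref{lem:fixed} with $d=d_{\beta_0}$, give
\[
\sqrt{N_E}\{\Vh(\bh)-V(\beta_0)\}=\sqrt{N_E}\,\Pn\xi^{(E)}_d+\sqrt{\frac{N_E}{N_U}}\;\sqrt{N_U}\,\QN\xi^{(U)}_d+o_p(1).
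\]
The two sums are independent. By the central limit theorem and (A9), the two terms converge to $N(0,\sigma_E^2)$ and $N(0,t^2\sigma_U^2)$. $\square$

\section{Sensitivity to Conditions (B1) and (B2)}\label{app:ex}

This section is not needed for the proof. It shows that the theorem fails if either (B1) or (B2) is removed.

In both samples, with $N_U=N_E$, let $X\sim\mathrm{Uniform}[-2,2]$, $A\sim\mathrm{Bernoulli}(1/2)$ and $\epsilon\sim\mathrm{Uniform}[-1,1]$ be independent. Put
\[
g=\operatorname{sign}(X)\max(|X|-1,0),\qquad \phi=(1,g)^\top,\qquad Y^*(a)=cag+\epsilon,\qquad M=Y=Y^*(A).
\]
Use a logistic propensity model in $\phi$ and a linear imputation model in $(1,g,M)$. All three working models are correct, so (A1)--(A9), (A11) and (B3) hold. The value is $V(d)=cP(gd)$.

\medskip
\noindent\textbf{Scenario 1} ($c=0$). Here $V\equiv0$, and we take $\beta_0=(1,0)^\top$. Then (A10) and (B2) hold, while (B1) fails. Let $d\equiv1$ and $d'\equiv0$.

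\medskip
\noindent\textbf{Scenario 2} ($c=1$). If $\beta$ is a positive multiple of $(u,1)^\top$ with $|u|\le1$, then $V(\beta)=(1-u^2)/8$. For all other $\beta$ we have $V(\beta)\le0$. So (A10) and (B1) hold with $\beta_0=(0,1)^\top$, while (B2) fails because $P(g=0)=1/2$. Let $d=\I\{g>0\}$ and $d'=\I\{g\ge0\}$. On any finite sample, $d'$ agrees with the linear rule $\I\{u+g>0\}$ for small $u>0$.

\medskip
In both scenarios $V(d)=V(d')=V(\beta_0)$ and $\Vh(\bh)\ge\max\{\Vh(d),\Vh(d')\}$. By Lemma \ref{lem:fixed}, the pair $\sqrt n\,(\Vh(d)-V(\beta_0),\,\Vh(d')-V(\beta_0))$ has a centered normal limit $(\zeta,\zeta')$. Here $G_{13}$, $G_4$, $G_5$ and $\psi_2$ vanish, and $W=2(2A-1)\epsilon$ wherever $d\ne d'$. Hence
\[
\operatorname{Var}(\zeta-\zeta')=\tfrac43P(d\ne d')>0,\qquad \E\max(\zeta,\zeta')=\tfrac12\E|\zeta-\zeta'|>0 .
\]
Any limit law of $\sqrt n\{\Vh(\bh)-V(\beta_0)\}$ stochastically dominates that of $\max(\zeta,\zeta')$, so it cannot be a centered normal law.

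\end{document}
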